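# The Exact Measurement Cost of One-bit Compressed Sensing using Imperfect Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a unit vector from one-bit Gaussian measurements when the vector lies at an unknown distance $\Delta$ from the range of a generative network. Kafle, Joseph and Varshney obtained squared error $\Delta^2+\epsilon$ from order $K/\epsilon^2$ measurements, where $K$ is roughly the latent dimension times the logarithm of the network's Lipschitz bound. We determine the optimal number of measurements, including its leading constant, as a function of $\Delta$ and the target error $D$. In the worst case over deep and wide networks it is $(1+o(1))K/(h(D)-h(\Delta))$, where $h$ is an explicit conditional entropy. Our decoder attains this number without knowing $\Delta$, and below it every decoder fails with probability tending to one. In particular, squared error $\Delta^2+\epsilon$ costs $(1+o(1))\pi K/\epsilon$ noiseless measurements for small $\epsilon$. Decoders confined to the range of a normalized generator need $(1+o(1))4\pi K/\epsilon^2$. The results also cover random sign flips.

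## I. Introduction

In one-bit compressed sensing [2], a signal $x^*\in\mathbb R^n$ is reconstructed from the signs of $m\ll n$ linear measurements. Signs are cheap to acquire and transmit, but they carry no amplitude, so one takes $\|x^*\|=1$. Following Bora et al. [3], prior knowledge of the signal can be supplied by a trained network $G:\mathbb R^s\to\mathbb R^n$. Such a network rarely reproduces the signal exactly. A useful guarantee therefore compares the reconstruction error with the *representation error*
$$\Delta=\min_{\|z\|\le r}\|G(z)-x^*\|.$$

Kafle, Joseph and Varshney [1, Theorem 1] give a guarantee of this kind for networks with $d$ layers, width $N$, weights bounded by $w_{\max}$ and $L$-Lipschitz activations. It states that, with probability at least $1-4e^{-c\epsilon^2m}$, a $\delta$-approximate minimizer $\tilde z$ of their cost function satisfies
$$\|G(\tilde z)-x^*\|^2\le\Delta^2+\delta+\epsilon\qquad\text{when}\quad m\ge C\epsilon^{-2}s\big(r^2+d\log(LNw_{\max})\big).\tag{1}$$
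This paper determines how many measurements such a guarantee requires.

### A. Related Literature

Write $\Lambda=(LNw_{\max})^d$ and $K=s\log(1+r\Lambda)$.

For noiseless measurements of signals in the range of a normalized generator, Liu et al. [4] obtain uniform error $\epsilon$ from $O(\epsilon^{-1}s\log(r\Lambda/\epsilon^2))$ measurements. They also prove a lower bound of order $K+s/\epsilon$. Least squares and single-projection estimators have statistical error of order $\sqrt{K/m}$, up to logarithms, under general nonlinear measurements [5]–[8].

For a fixed signal at distance $\Delta$ from the $s$-sparse vectors, Chen and Maleki [9] prove error $O(\Delta)+\tilde O(s/m)$ with an efficient algorithm. They leave aside inequalities with constant one in front of $\Delta$. Ma, Wu and Liu [10] analyze posterior sampling from one-bit data. Their upper and lower bounds nearly agree in the covering number of the prior, but not in the accuracy.

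Sharp thresholds of the form "entropy divided by information per measurement" are known for correctly specified discrete priors [11]–[13]. We know of no published sharp threshold for one-bit recovery of a signal outside the model.

Our proofs build on several known ideas:

- The regret bound for Bayesian mixtures is classical; see [14].
- Our screening step adapts the preselection of Lecué and Mendelson [15] and the two-point aggregation of [16], [17].
- Diakonikolas et al. [18] reduce a general predictor to a halfspace using principal components and the Gaussian Poincaré inequality. Our Lemma 7 is a second-order version of that idea for the logarithmic loss.
- Our lower bound treats the unmodeled part of the signal as channel noise, as Price and Woodruff [19] do. Its codebook consists of random Fourier features [20].

### B. Our Contributions

- *Algorithm development:* We convert a Bayesian mixture over the range of $G$ into a single vector. The conversion loses only an arbitrarily small fraction of the regret, even when the excess error is far smaller than $\Delta$.
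- *Measurement bound:* We prove an oracle inequality in which the representation term has constant one and the complexity term has constant arbitrarily close to one (Theorem 1). It improves $\epsilon^{-2}$ in (1) to $\epsilon^{-1}$, up to a logarithmic term, and $r^2$ to $\log(1+r)$. It also controls the unsquared error (Corollary 1).
- *Optimality:* We prove a matching strong converse for every $\Delta\in[0,1)$ (Theorem 2). We also find the exact constant for the estimator of [1], and show that any improvement on $\epsilon^{-2}$ requires leaving the range of $G$ (Proposition 1).

*Notation:* Logarithms are natural. The ball of radius $r$ in $\mathbb R^s$ is $\mathcal B_r^s$, and $P_V$ is the orthogonal projection onto a subspace $V$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $g,g'$ are independent standard normal variables. For a function $F$ on $\mathbb R^n$, we write $\|F\|_2^2=\mathbb EF(a)^2$ with $a\sim\mathcal N(0,I_n)$.

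## II. System Model and the Mixture-Based Algorithm

We observe the rows $a_1,\dots,a_m$ of a matrix $A$ and the bits
$$y_i=\eta_i\,\mathrm{sign}(a_i^{\mathsf T}x^*),\qquad\|x^*\|=1.\tag{2}$$
The signs $\eta_i$ are independent of each other and of $A$, with known $\mathbb P\{\eta_i=1\}=\alpha\in(1/2,1]$. Put $\beta=2\alpha-1$. The noiseless model of (1) has $\alpha=\beta=1$.

For $\|x\|\le1$, let
$$\tau_x=\sqrt{1-\|x\|^2},\qquad F_x(a)=\mathbb E_g\,\mathrm{sign}(a^{\mathsf T}x+\tau_xg).$$
Thus $F_x(a)=2\Phi(a^{\mathsf T}x/\tau_x)-1$ when $\tau_x>0$. This predictor regards $x$ as the known part of the signal and the rest as noise. For any $F:\mathbb R^n\to[-1,1]$, define
$$p_F(y|a)=\frac{1+\beta yF(a)}2,\qquad\ell(F)=-\mathbb E\log p_F(y|a),$$
where $(a,y)$ follows (2). We write $\hat\ell(F)$ for the corresponding average over a block of measurements.

The decoder takes a finite set $\mathcal U$ of unit vectors and a failure probability $\xi\le1/2$. For Theorem 1, $\mathcal U$ is a normalized net of the range $\mathcal S=G(\mathcal B_r^s)$. The decoder uses constants $\lambda\le1/12$, $q\in\mathbb N$ and $C_0$, which are fixed in Appendix B. Put $t=\log(m/\xi)$.

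If $\lambda m<1$ or $\log|\mathcal U|+t\ge m$, the decoder returns $0$. If $\alpha=1$, it first flips each bit independently with a small probability and continues with the resulting $\alpha<1$. It then splits the data into three short blocks of size $k=\lceil\lambda m\rceil$ and a main block of size $m-3k$.

To *screen* a finite set $\mathcal D\subset\mathcal B_1^n$ on a short block, put
$$\theta=\frac{\log|\mathcal D|+t}k,\qquad\mathrm{tol}(u)=C_0(u\sqrt\theta+\theta).$$
Let $x_1$ minimize $\hat\ell(F_x)$ over $\mathcal D$, and let
$$\mathcal D'=\{x\in\mathcal D:\ \hat\ell(F_x)-\hat\ell(F_{x_1})\le\mathrm{tol}(\|F_x-F_{x_1}\|_2)\}.$$
Let $x_2$ maximize $\|F_x-F_{x_1}\|_2$ over $\mathcal D'$. Screening returns $\mathcal D'$ and the subspace $\mathrm{span}(x_1,x_2)$.

The *principal subspace* of a distribution on $\mathbb R^n$ is the span of its mean and the top $q$ eigenvectors of its covariance, omitting those with eigenvalue zero. For a subspace $V$, let $\mathcal M(V)$ be an $m^{-2}$-net of its unit ball with at most $(3m^2)^{\dim V}$ points. The decoder has four steps.

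1. *Screening.* For each $b\in m^{-2}\mathbb Z\cap(-1,1)$, screen $b\,\mathcal U$ on the first short block. Call the outputs $\mathcal D_b'$ and $W_b$.
2. *Mixing.* For each $b$, place the uniform prior on $\mathcal D_b'$. Let $\mu_{b,i}$ be the posterior under the likelihoods $p_{F_x}$ after $i-1$ measurements of the main block, for $1\le i\le m-3k$. Let $V_{b,i}$ be its principal subspace.
3. *Selection.* Screen the union of all the nets $\mathcal M(W_b)$ and $\mathcal M(V_{b,i})$ on the second short block. Call the returned subspace $W$.
4. *Fitting.* Return a minimizer $\hat x$ of $\hat\ell(F_x)$ over $x\in\mathcal M(W)$, computed on the third short block.

## III. Theoretical Analysis: Measurement Bounds

We use the network and matrix assumptions of [1]. No assumption on the latent distribution is needed.

*Assumption 1:* The generator $G$ is a $d$-layer network with at most $N$ nodes per layer, including the input and output. Its weights are at most $w_{\max}$ in absolute value, its biases are arbitrary, and each layer has an entrywise $L$-Lipschitz activation.

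*Assumption 2:* The entries of $A$ are independent $\mathcal N(0,1)$ variables. Their scale does not affect (2).

For $0\le\sigma\le1$, define the conditional entropy
$$h(\sigma)=H\Big(\eta_1\,\mathrm{sign}\big(\sqrt{1-\sigma^2}\,g+\sigma g'\big)\ \Big|\ g\Big).$$
This is the uncertainty left in one measurement when a component of norm $\sigma$ is treated as noise. It increases to $h(1)=\log2$. For $\sigma>1$, put $h(\sigma)=\log2+\beta^2(\sigma^2-1)/\pi$. Recall that
$$K=s\log\big(1+r(LNw_{\max})^d\big).$$

**Theorem 1.** *For every $\gamma\in(0,1)$ there are $C,c>0$, depending only on $\alpha$ and $\gamma$, with the following property. Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1)$, and let*
$$m\ge\frac{(1+\gamma)K+Cs\log(2/\epsilon)}{\epsilon}.\tag{3}$$
*The parameters of the decoder can be chosen, independently of the signal, so that for each unit vector $x^*$, with probability at least $1-e^{-c\epsilon m}$,*
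$$h(\|\hat x-x^*\|)\le h(\Delta)+\epsilon.\tag{4}$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *In the same setting, suppose that*
$$m\ge\frac{\pi}{\beta^2\epsilon}\big[(1+\gamma)K+Cs\log(2/\epsilon)\big].$$
*Then, with probability at least $1-e^{-c\epsilon m}$,*
$$\|\hat x-x^*\|^2\le\Delta^2+\epsilon\qquad\text{and}\qquad\|\hat x-x^*\|\le\Delta+\epsilon/\sqrt2.$$
*If $\alpha=1$, the second bound improves to $\Delta+\epsilon/2$.*

*Proof.* Apply Theorem 1 with $\beta^2\epsilon/\pi$ in place of $\epsilon$, and integrate the lower bounds on $h'$ in Lemma 3. ∎

The converse concerns deep and wide networks, namely those with
$$r\ge1,\qquad Lw_{\max}\ge1,\qquad d\ge C,\qquad N\ge\max\{n,(2s)^C\}.\tag{5}$$

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $C=C(\alpha,\gamma)$ with the following property. Let $\Delta\in[0,1)$ and $0<\epsilon\le\log2-h(\Delta)$. Suppose that Assumption 2 and (5) hold and that $n\ge CK^2/\epsilon^2$. Then there is a generator satisfying Assumption 1 such that, whenever*
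$$m\le(1-\gamma)K/\epsilon,$$
*every decoder has a unit signal $x^*$, with representation error $\Delta$, for which*
$$\mathbb P\big\{h(\|\hat x-x^*\|)\ge h(\Delta)+(1-\gamma)\epsilon\big\}\ge1-\gamma.$$
*The decoder may be randomized and may know $G$, $\alpha$ and $\Delta$.*

*Proof.* See Appendix C. ∎

### A. Discussion

Let $0\le\Delta<D<1$ and $\epsilon=h(D)-h(\Delta)$. Under the hypotheses of Theorem 2 we have $s\log(2/\epsilon)\le s\log N\le K/d$, so the second term of (3) is negligible at large depth. Now let $d$, $\log N/\log(2s)$ and $n\epsilon^2/K^2$ tend to infinity. The two theorems show that the number of measurements needed to guarantee error $D$ at representation error $\Delta$ is
$$m^*=(1+o(1))\,\frac{s\big(\log r+d\log(LNw_{\max})\big)}{h(D)-h(\Delta)}.\tag{6}$$
The constants in both theorems are uniform in $\Delta$ and $\epsilon$. Hence (6) also holds when $\Delta$ or $D-\Delta$ tends to zero, with $D$ bounded away from one.

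Since $h'(1)=2\beta^2/\pi$, Theorem 2 with $\Delta$ close to one shows that the constant $\pi/\beta^2$ for the squared error in Corollary 1 is optimal. For the same reason, $\pi/2$ is the optimal coefficient of $K/\epsilon$ for the noiseless guarantee $\|\hat x-x^*\|\le\Delta+\epsilon$.

The results have three limitations.

- As in [1], the guarantee holds for each fixed signal, whereas those of [4], [8] are uniform over the range.
- The decoder takes time $|\mathcal U|\cdot\mathrm{poly}(m,n)$ for fixed $\alpha$ and $\gamma$. This is exponential in $K$, as is minimizing the cost of [1] by exhaustive search.
- Formula (6) is a worst case over Assumption 1, attained with linear and sine activations. A subclass such as ReLU networks may have smaller covering numbers, in which case Proposition 2 gives a smaller bound.

### B. Extension to Additive Noise

The experiments in [1] also add Gaussian noise before quantization. Our upper bound covers that model.

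**Corollary 2.** *Let $y_i=\eta_i\,\mathrm{sign}(a_i^{\mathsf T}x^*+\varsigma g_i)$, where the $g_i$ are independent standard normal variables and $\varsigma\ge0$ is known. Then Theorem 1 holds for the estimate $\sqrt{1+\varsigma^2}\,\hat x$, with $h$ replaced by*
$$h_\varsigma(\sigma)=h\Big(\sqrt{(\sigma^2+\varsigma^2)/(1+\varsigma^2)}\Big).$$

*Proof.* The proof of Theorem 1 uses only that $G$ is $\Lambda$-Lipschitz. Apply it in $\mathbb R^{n+1}$ with rows $(a_i,g_i)$, signal $(x^*,\varsigma)/\sqrt{1+\varsigma^2}$ and generator $(G,0)/\sqrt{1+\varsigma^2}$. Every candidate vector of the decoder lies in $\mathbb R^n\times\{0\}$, so the decoder never reads the $g_i$. ∎

### C. Comparison With the Results in [1]

The estimator of [1] returns a point of $\mathcal S$, while ours need not. The next result gives the exact price of that restriction for generators with range in the unit ball.

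**Proposition 1.** *Let Assumption 2 hold and let $\gamma,\epsilon\in(0,1)$. There are $C,c>0$, depending only on $\alpha$ and $\gamma$, such that the following hold.*

*(i) Let $G$ satisfy Assumption 1 with $\mathcal S\subset\mathcal B_1^n$. Let $\tilde x$ minimize the cost $\|x\|^2-\frac{\sqrt{2\pi}}{\beta m}y^{\mathsf T}Ax$ of [1] over $\mathcal S$ to within $\delta$. If*
$$m\ge\frac{4\pi}{\beta^2\epsilon^2}\big[(1+\gamma)K+Cs\big],$$
*then $\|\tilde x-x^*\|^2\le\Delta^2+\delta+\epsilon$ with probability at least $1-3e^{-c\epsilon^2m}$.*

*(ii) Suppose that (5) holds, $\epsilon\le1/C$ and $n\ge CK^2/\epsilon^4$. There is a generator as in (i) with the following property. If $m\le(1-\gamma)4\pi K/(\beta^2\epsilon^2)$, then every $\mathcal S$-valued decoder has a unit signal for which $\|\hat x-x^*\|^2>\Delta^2+\epsilon$ with probability at least $1-\gamma$.*

*Proof.* See Appendix D. ∎

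Thus the estimator of [1] is asymptotically optimal among decoders confined to the range, and Corollary 1 saves a factor of about $4/\epsilon$ over all of them. A similar gap between selecting and averaging is known in statistical aggregation [22].

## IV. Conclusion

We determined the minimax number of one-bit Gaussian measurements for an imperfect generative model, to leading order and at every representation error. Two questions remain open. One is whether (6) can be attained with polynomially many latent-space optimizations. The other is what replaces (6) for non-Gaussian matrices.

## Appendix A: Toolbox

We first record two published results.

**Lemma 1** (Freedman [23]). *Let $X_1,\dots,X_k$ be adapted, with $|X_i|\le B$ and $\mathbb E_{i-1}X_i^2\le v$, where $\mathbb E_{i-1}$ conditions on the past. With probability at least $1-e^{-u}$,*
$$\sum_i(X_i-\mathbb E_{i-1}X_i)\le\sqrt{2kvu}+2Bu.$$

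**Lemma 2** (Diaconis and Freedman [24]). *Let $\zeta$ be uniform on the unit sphere of $\mathbb R^p$, and let $m\le p-4$. The total variation distance between the law of $\sqrt p\,(\zeta_1,\dots,\zeta_m)$ and $\mathcal N(0,I_m)$ is at most $2(m+3)/(p-m-3)$.*

For $0<\sigma\le1$, let $T_\sigma\sim\mathcal N(0,(1-\sigma^2)/\sigma^2)$. We use the elementary relations
$$\sigma^{-1}\mathbb Ee^{-vT_\sigma^2}=\big(\sigma^2+2v(1-\sigma^2)\big)^{-1/2}\qquad(v>0),\tag{7}$$
$$\frac{c\,e^{-u^2/2}}{1+|u|}\le4\Phi(u)\Phi(-u)=1-(2\Phi(u)-1)^2\le e^{-u^2/2}.\tag{8}$$
The lower bound in (8) is the Mills ratio bound. The upper bound compares the Gaussian measure of a square with that of its inscribed disc.

**Lemma 3.** *The function $h$ is continuously differentiable on $(0,\infty)$ and Lipschitz on $[0,2]$, with $h'(1)=2\beta^2/\pi$. Moreover:*

1. *$h'(\sigma)\ge(\beta^2/\pi)\max\{2\sigma,\sqrt2\}$.*
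2. *If $\beta=1$, then $h'\ge2/\pi$.*
3. *Writing $h=h_\beta$, we have $h_\beta'/h_1'\to1$ uniformly as $\beta\to1$.*

*Proof.* The claims are immediate for $\sigma>1$, so let $\sigma\le1$. For a Brownian motion $B$, the process $M_u=(1-\beta)/2+\beta\Phi(B_u/\sqrt{1-u})$ is a bounded martingale with
$$dM_u=\beta(1-u)^{-1/2}\varphi(B_u/\sqrt{1-u})\,dB_u.$$
The value $h(\sigma)$ is the expected binary entropy of $M_{1-\sigma^2}$, and it is continuous at $0$ by bounded convergence. The binary entropy has second derivative $-1/(p(1-p))$, so Itô's formula gives
$$h'(\sigma)=\sigma^{-1}\mathbb Ef_\beta(T_\sigma),\qquad f_\beta(u)=\frac{4\beta^2\varphi(u)^2}{1-\beta^2(2\Phi(u)-1)^2}.$$
This is continuous in $\sigma$ and equals $2\beta^2/\pi$ at $\sigma=1$.

Since $f_\beta(u)\ge(2\beta^2/\pi)e^{-u^2}$, (7) gives $h'(\sigma)\ge2\beta^2/(\pi\sqrt{2-\sigma^2})$, which implies the first claim. By (8), $f_1(u)\ge(2/\pi)e^{-u^2/2}$, and (7) gives the second.

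Also by (8), $f_\beta\le f_1\le C(1+|u|)e^{-u^2/2}$. Hence $f_1(u)e^{u^2/4}$ is bounded, and $(f_1(u)-f_\beta(u))e^{u^2/4}\to0$ uniformly in $u$ as $\beta\to1$. Now (7) with $v=1/4$ shows that $h'$ is bounded and that $h_\beta'\to h_1'$ uniformly. Together with the second claim, this gives the third. ∎

**Lemma 4.** *For $x,x'\in\mathcal B_1^n$,*
$$\tfrac12\Big(\sqrt{\tau_{x'}^2+\|x-x'\|^2}-\tau_{x'}\Big)\le\|F_x-F_{x'}\|_2^2\le C\|x-x'\|^{1/2}.$$

*Proof.* The variables $a^{\mathsf T}x+\tau_xg$ and $a^{\mathsf T}x'+\tau_{x'}g'$ are standard normal with correlation $\langle x,x'\rangle$. Therefore $\mathbb EF_xF_{x'}=\frac2\pi\arcsin\langle x,x'\rangle$. The upper bound follows because $\arcsin$ is Hölder continuous with exponent $1/2$.

For the lower bound, let $\psi(u)=\arccos(1-u)$ and $v=\tau_{x'}^2+\|x-x'\|^2$. Since $1-\langle x,x'\rangle=(\tau_x^2+v)/2$,
$$\tfrac\pi2\|F_x-F_{x'}\|_2^2=2\psi\big((\tau_x^2+v)/2\big)-\psi(\tau_x^2)-\psi(\tau_{x'}^2).$$
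Let $\tilde\psi$ equal $\psi$ on $[0,1]$ and continue with slope one. From $\psi'(u)=(2u-u^2)^{-1/2}$ we see that $\tilde\psi$ is concave, that $\tilde\psi\le\psi$ on $[0,2]$, and that $\tilde\psi'(u)\ge(2u)^{-1/2}$. The right side is therefore at least $\tilde\psi(v)-\tilde\psi(\tau_{x'}^2)\ge\sqrt2(\sqrt v-\tau_{x'})$. ∎

For a subspace $V$, write $x_V=P_Vx^*$ and $\sigma_V=\|x^*-x_V\|=\tau_{x_V}$.

**Lemma 5.** *Let $\alpha<1$, and let $c,C$ depend only on $\alpha$. For $y=\pm1$, the map $u\mapsto-\log((1+\beta yu)/2)$ is $C$-Lipschitz and $c$-strongly convex on $[-1,1]$. If $F:\mathbb R^n\to[-1,1]$ depends only on $P_Va$, then*
$$c\|F-F_{x_V}\|_2^2\le\ell(F)-h(\sigma_V)\le C\|F-F_{x_V}\|_2^2.$$

*Proof.* The first statement follows by differentiation. The conditional law of $y$ given $P_Va$ is $p_{F_{x_V}}$, and its expected entropy is $h(\sigma_V)$. Thus $\ell(F)-h(\sigma_V)$ is the expected Kullback–Leibler divergence between $p_{F_{x_V}}$ and $p_F$. Bound it below by Pinsker's inequality and above by the $\chi^2$ divergence, using $p_F\ge1-\alpha$. ∎

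## Appendix B: Proof of Theorem 1

The proof has four steps.

- **[A]** Screening either finds a good subspace or leaves a set of small diameter.
- **[B]** A mixture over a set of small diameter can be replaced by its principal subspace at little cost.
- **[C]** These facts and the regret bound give the result for a finite set.
- **[D]** A covering argument passes to the range of $G$.

Until the end of Step C we assume $\alpha<1$. The constants $c,C$ depend only on $\alpha$, and $C_\lambda$ may also depend on $\lambda$.

### A. The Screening Alternative

Let $\mathcal D$ be independent of a short block. Apply Lemmas 1 and 5 and a union bound over ordered pairs. For a suitable $C_0=C_0(\alpha)$, with probability at least $1-e^{-3t}$,
$$\big|(\hat\ell-\ell)(F_x)-(\hat\ell-\ell)(F_{x'})\big|\le\mathrm{tol}(\|F_x-F_{x'}\|_2)\quad\text{for all }x,x'\in\mathcal D.\tag{9}$$

**Lemma 6.** *Suppose that (9) holds and that screening returns $\mathcal D'$ and $W$. Every $\bar x\in\mathcal D$ satisfies $h(\sigma_W)\le\ell(F_{\bar x})+C\theta$. If $h(\sigma_W)>\ell(F_{\bar x})$, then $\bar x\in\mathcal D'$ and $\|F_x-F_{x'}\|_2^2\le C\theta$ for all $x,x'\in\mathcal D'$.*

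*Proof.* We may assume $h(\sigma_W)>\ell(F_{\bar x})$. Lemma 5 then gives $\ell(F_{x_1})>\ell(F_{\bar x})$, so $\bar x\in\mathcal D'$ by (9).

Put $u=\|F_{x_2}-F_{x_1}\|_2$. By (9) and the definitions of $x_1$ and $x_2$,
$$\ell(F_{x_1})\le\ell(F_{\bar x})+\mathrm{tol}(u),\qquad\ell(F_{x_2})\le\ell(F_{x_1})+2\,\mathrm{tol}(u).$$
The average of $F_{x_1}$ and $F_{x_2}$ depends only on $P_Wa$. By Lemma 5,
$$h(\sigma_W)\le\ell\big((F_{x_1}+F_{x_2})/2\big)\le\ell(F_{\bar x})+2\,\mathrm{tol}(u)-cu^2.$$
Hence $cu^2<2\,\mathrm{tol}(u)$, so $u^2\le C\theta$. Both conclusions follow, because $\|F_x-F_{x'}\|_2\le2u$ on $\mathcal D'$. ∎

### B. From a Mixture to a Subspace

**Lemma 7.** *Let $\mu$ be a distribution on a finite set of Euclidean diameter at most $\rho$, on which $\tau_x=\tau>0$ is constant. Let $V$ be its principal subspace and let $\bar F=\sum_x\mu(x)F_x$. Then*
$$h(\sigma_V)\le\ell(\bar F)+\frac{C\rho^2\sqrt{\sigma_V}}{\tau^{3/2}\sqrt q}.$$

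*Proof.* If $\sigma_V=0$, apply Lemma 5 to the subspace $\mathbb R^n$. Otherwise put $e=(x^*-x_V)/\sigma_V$, a unit vector orthogonal to $V$. Write $F_0=F_{x_V}$ and
$$Z=\frac{\beta^2(F_{x^*}-F_0)}{1-\beta^2F_0^2}.$$
Use $\log u\le u-1$, and then average over $y$, whose law given $a$ is $p_{F_{x^*}}$. This gives
$$h(\sigma_V)-\ell(\bar F)=\mathbb E\log\frac{p_{\bar F}}{p_{F_0}}\le\mathbb E\Big[\frac{p_{\bar F}}{p_{F_0}}-1\Big]=\mathbb E[Z(\bar F-F_0)].$$

Let $a'=P_{e^\perp}a$. Since $P_{e^\perp}x^*=x_V$, we have $\mathbb E[F_{x^*}|a']=F_0$, and so $\mathbb E[Z|a']=0$. We may therefore replace $\bar F-F_0$ by $\bar F-\mathbb E[\bar F|a']$ in the last expectation. The Cauchy–Schwarz inequality and the Gaussian Poincaré inequality $\mathrm{Var}\,f(g)\le\mathbb Ef'(g)^2$, applied along $e$, give
$$h(\sigma_V)-\ell(\bar F)\le\|Z\|_2\,\|\partial_e\bar F\|_2.\tag{10}$$
For the first factor, the arcsine formula in the proof of Lemma 4 gives
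$$\|Z\|_2^2\le C(1-\|F_0\|_2^2)=\frac{2C}\pi\arccos(1-\sigma_V^2)\le C'\sigma_V.$$

For the second factor, let $Q_x(a)=\varphi(a^{\mathsf T}x/\tau)/\tau$, and fix $x'$ in the support of $\mu$. The mean of $\mu$ is orthogonal to $e$, so
$$\partial_e\bar F=2\sum_x\mu(x)\langle x,e\rangle Q_x=2\sum_x\mu(x)\langle x,e\rangle(Q_x-Q_{x'}).$$
The covariance of $\mu$ has trace at most $\rho^2$, and $e$ is orthogonal to its leading eigenvectors. Hence $\sum_x\mu(x)\langle x,e\rangle^2\le\rho^2/q$.

Next, $\mathbb EQ_xQ_{x'}$ is the density at the origin of $(a^{\mathsf T}x+\tau g,\ a^{\mathsf T}x'+\tau g')$. It equals $(2\pi)^{-1}(1-\langle x,x'\rangle^2)^{-1/2}$. The function $(1-u^2)^{-1/2}$ is $\tau^{-3}$-Lipschitz on $|u|\le1-\tau^2$, and $1-\tau^2-\langle x,x'\rangle=\|x-x'\|^2/2$. Thus
$$\|Q_x-Q_{x'}\|_2^2\le\frac{\rho^2}{2\pi\tau^3}.$$
The triangle inequality now gives $\|\partial_e\bar F\|_2\le\rho^2\tau^{-3/2}q^{-1/2}$. Substitute both bounds in (10). ∎

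### C. The Bound for a Finite Set

**Proposition 2.** *Let $\alpha\in(1/2,1]$ and $\gamma\in(0,1)$. The constants of the decoder can be chosen so that the following holds for every $\mathcal U$, $m$, $\xi$ and unit $x^*$. With $\sigma=\min_{u\in\mathcal U}\mathrm{dist}(x^*,\mathbb Ru)$, with probability at least $1-\xi$,*
$$h(\|\hat x-x^*\|)\le h(\sigma)+\frac{(1+\gamma)\log|\mathcal U|+C(\alpha,\gamma)\log(m/\xi)}m.$$

*Proof.* First let $\alpha<1$, and put $\kappa=(\log|\mathcal U|+t)/m$. If $\lambda m<1$ or $\kappa\ge1$, the output $0$ satisfies the claim once $C(\alpha,\gamma)\ge1/\lambda$. Otherwise the main block has at least $(1-6\lambda)m$ measurements.

We use one event for each block, conditionally on the blocks used before it. Each event fails with probability at most $e^{-3t}$, and $4e^{-3t}\le\xi$.

*Choice of scale.* Let $u\in\mathcal U$ attain $\sigma$, and put $b^*=\langle u,x^*\rangle$. Among the grid points between $0$ and $b^*$ with $|b|\le1-(\lambda\kappa)^2$, let $b$ have the largest modulus. This choice does not depend on the data. Put $\bar x=bu$ and $\tau=\sqrt{1-b^2}$. Then
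$$\tau\ge\lambda\kappa,\qquad\|\bar x-x^*\|^2=1+b^2-2bb^*\le\tau^2.$$
Also $|b-b^*|\le(\lambda\kappa)^2+m^{-2}$. Lemmas 4 and 5, applied to the line $\mathbb Ru$, give
$$\ell(F_{\bar x})\le h(\sigma)+C(\lambda\kappa+1/m).\tag{11}$$

*Steps 1 and 2.* We claim that some subspace $V$ among $W_b$ and the $V_{b,i}$ satisfies
$$h(\sigma_V)\le\ell(F_{\bar x})+(1+C\lambda)\kappa+C_\lambda t/m.\tag{12}$$
Assume (9) for $b\,\mathcal U$, where $\theta\le\kappa/\lambda$. If $W_b$ does not satisfy (12), Lemma 6 shows that $\bar x\in\mathcal D_b'$ and
$$\varrho^2:=\max_{x,x'\in\mathcal D_b'}\|F_x-F_{x'}\|_2^2\le C\kappa/\lambda.$$
By Lemma 4 and $\kappa\le\tau/\lambda$, the Euclidean diameter $\rho$ of $\mathcal D_b'$ satisfies
$$\rho^2\le4\varrho^2(\tau+\varrho^2)\le C_\lambda\kappa\tau,\qquad\text{and hence}\qquad\rho\le C_\lambda\tau.\tag{13}$$

On the main block, put
$$\bar F_i=\sum_x\mu_{b,i}(x)F_x,\qquad X_i=\log\frac{p_{\bar F_i}(y_i|a_i)}{p_{F_{\bar x}}(y_i|a_i)}.$$
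Since $p_F$ is affine in $F$, Bayes' rule gives
$$\prod_ip_{\bar F_i}(y_i|a_i)=\frac1{|\mathcal D_b'|}\sum_{x\in\mathcal D_b'}\prod_ip_{F_x}(y_i|a_i).$$
Keeping only the term $x=\bar x$ shows that $\sum_iX_i\ge-\log|\mathcal U|$. Moreover,
$$\mathbb E_{i-1}X_i=\ell(F_{\bar x})-\ell(\bar F_i),\qquad|X_i|\le C,\qquad\mathbb E_{i-1}X_i^2\le C\varrho^2.$$
By Lemma 1, with probability at least $1-e^{-3t}$,
$$\sum_i\big(\ell(\bar F_i)-\ell(F_{\bar x})\big)\le\log|\mathcal U|+C(\varrho\sqrt{mt}+t)\le(1+\lambda)m\kappa+C_\lambda t.$$
Some index $i$ therefore satisfies $\ell(\bar F_i)\le\ell(F_{\bar x})+(1+C\lambda)\kappa+C_\lambda t/m$.

The subspace $V=V_{b,i}$ contains the mean of $\mu_{b,i}$, which is within $\rho$ of $\bar x$. Thus $\sigma_V\le\rho+\tau\le C_\lambda\tau$. Lemma 7 and (13) give
$$h(\sigma_V)\le\ell(\bar F_i)+C_\lambda\kappa/\sqrt q,$$
where $C_\lambda$ does not depend on $q$. Fix $q=q(\alpha,\lambda)$ so that $C_\lambda/\sqrt q\le\lambda$. This proves (12).

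*Step 3.* There are at most $2m^2(m+1)$ subspaces, each of dimension at most $q+1$. The second screening therefore has $\theta\le C_\lambda t/m$. By Lemmas 4 and 5, some $x\in\mathcal M(V)$ has $\ell(F_x)\le h(\sigma_V)+C/m$. On the event (9), Lemma 6 gives
$$h(\sigma_W)\le h(\sigma_V)+C_\lambda t/m.\tag{14}$$

*Step 4.* Assume (9) for $\mathcal M(W)$, where again $\theta\le C_\lambda t/m$. Some $x'\in\mathcal M(W)$ has $\|F_{x'}-F_{x_W}\|_2^2\le C/m$. Put $v=\|F_{\hat x}-F_{x_W}\|_2$. Since $\hat\ell(F_{\hat x})\le\hat\ell(F_{x'})$, Lemma 5 gives
$$cv^2\le\ell(F_{\hat x})-h(\sigma_W)\le C/m+\mathrm{tol}(v+C/\sqrt m).$$
Hence $v^2\le C_\lambda t/m$. By Lemma 4,
$$\|\hat x-x^*\|=\sqrt{\sigma_W^2+\|\hat x-x_W\|^2}\le\sigma_W+2v^2\le\sigma_W+C_\lambda t/m.$$
As $h$ is Lipschitz on $[0,2]$, this combines with (11), (12) and (14) to give
$$h(\|\hat x-x^*\|)\le h(\sigma)+(1+C\lambda)\kappa+C_\lambda t/m.$$
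Choosing $\lambda$ with $C\lambda\le\gamma$ completes the proof for $\alpha<1$.

*The noiseless case.* By Lemma 3 there is $\beta'<1$, depending only on $\gamma$, with $h_1'\le(1+\gamma/3)h_{\beta'}'$. Flip each bit with probability $(1-\beta')/2$ and apply the bound just proved with $\gamma/3$. Positive increments of $h_1$ are at most $1+\gamma/3$ times those of $h_{\beta'}$, and $(1+\gamma/3)^2\le1+\gamma$. ∎

### D. Covering the Range of the Generator

Each weight matrix has operator norm at most $Nw_{\max}$, so $G$ is $\Lambda$-Lipschitz. Let $\nu=c\epsilon$, with $c\le1$ to be chosen. The image of a $(\nu/\Lambda)$-net of $\mathcal B_r^s$ is a $\nu$-net of $\mathcal S$, which we may take to have at most $(1+2r\Lambda/\nu)^s$ points.

Let $\mathcal U$ consist of its nonzero points, normalized. If there are none, use the first coordinate vector. Then
$$\log|\mathcal U|\le K+s\log(2/\nu),\qquad\sigma\le\min\{1,\Delta+\nu\}.$$
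Take $\xi=e^{-\nu m}$, so that $\log(m/\xi)\le2\nu m+\log(1/\nu)$. Proposition 2 with $\gamma/3$, together with Lemma 3, gives
$$h(\|\hat x-x^*\|)-h(\Delta)\le C_1\nu+\frac{(1+\gamma/3)K+C_1s\log(2/\nu)}m,$$
where $C_1=C_1(\alpha,\gamma)\ge1$.

Set $c=\gamma/(3C_1)$, so that the first term is $\gamma\epsilon/3$. If $C$ in (3) is large enough, then $\xi\le1/2$ and the second term is at most $(1-\gamma/3)\epsilon$, because $(1-\gamma/3)(1+\gamma)\ge1+\gamma/3$. This proves (4). ∎

## Appendix C: Proof of Theorem 2

We build a network containing about $e^K$ almost orthogonal codewords, show that no decoder correlates with a random codeword, and deduce the error bound. Fix $\lambda\in(0,1)$, and take the constant in (5) large in terms of $\alpha$, $\gamma$ and $\lambda$. In this appendix, the constants $c',C'$ depend only on $\alpha$.

### A. Construction of the Generator

Assume (5) and $n\ge CK$. Split $\mathbb R^n=\mathbb R\times\mathbb R^{2n_1}\times\mathbb R^{n_2}$ with $n_1=\lfloor n/4\rfloor$, so that $n_2\ge n/3$. Put $P=Lw_{\max}\ge1$ and $\Gamma=P(P\lfloor N/s\rfloor)^{d-3}$. For $\omega_1,\dots,\omega_{n_1}\in[0,1]^s$, define the unit vector
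$$u(z)=n_1^{-1/2}\big(\cos(\Gamma\omega_l^{\mathsf T}z),\ \sin(\Gamma\omega_l^{\mathsf T}z)\big)_{l\le n_1}.$$

For $b_0,b\in[0,1]$, the map $z\mapsto(b_0,\,b\,u(z),\,0)$ is computed by the following network.

- Layer 1 makes $\lfloor N/s\rfloor$ copies of $Pz$.
- In each of layers $2,\dots,d-2$, every new copy is $P$ times the sum of the previous copies. This produces $\Gamma z$.
- Layer $d-1$ has weights $\omega_l$, biases $0$ or $\pi/2$, and the sine activation.
- Layer $d$ is affine, with weights at most one.

All weights are at most $P$, and all activations are 1-Lipschitz. Dividing the weights and biases by $L$, and replacing each activation $\phi$ by $\phi(L\,\cdot)$, gives a network that satisfies Assumption 1 and computes the same map.

Let $B=\lceil r\Gamma/(2\pi\sqrt s)\rceil$. The $M=B^s$ points of $(2\pi/\Gamma)\{0,\dots,B-1\}^s$ lie in $\mathcal B_r^s$. Call their images under $u$ the codewords $u_1,\dots,u_M$. By (5),
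$$\log B\ge\log r+(1-1/C)(d-3)\log(PN)-\log N.$$
Also $B\le1+r\Lambda$ and $K/s\le\log r+(d+1)\log(PN)$. For large $C$ it follows that
$$(1-\gamma/4)K\le\log M\le K.\tag{15}$$

Draw the $\omega_l$ independently and uniformly. For $j\ne j'$, the inner product $\langle u_j,u_{j'}\rangle$ is an average of $n_1$ independent centered variables $\cos(2\pi\omega_l^{\mathsf T}v)$, where $v\in\mathbb Z^s\setminus\{0\}$. By Hoeffding's inequality it exceeds $\lambda^2/2$ with probability at most $e^{-n_1\lambda^4/8}<M^{-2}$. Fix frequencies for which all these inner products are at most $\lambda^2/2$.

Suppose that a unit vector has inner product at least $\lambda$ with $R$ codewords. Considering the norm of their sum gives $R^2\lambda^2\le R+R^2\lambda^2/2$, so
$$R\le2/\lambda^2.\tag{16}$$

### B. No Correlation Below the Threshold

Let $0\le\sigma<D\le1$, $b=\sqrt{D^2-\sigma^2}$ and $I=h(D)-h(\sigma)$. By Lemma 3, $c'(D-\sigma)\le I\le C'(D-\sigma)$. Let $J$ be uniform on $\{1,\dots,M\}$, and let $\zeta$ be independent and uniform on the unit sphere of $\mathbb R^{n_2}$. Consider the unit signal
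$$x^*=\big(\sqrt{1-D^2},\ b\,u_J,\ \sigma\zeta\big).\tag{17}$$

**Lemma 8.** *If $n\ge Cm^2$ and $mI\le(1-\gamma)K$, then every unit-vector estimator $\hat u(A,y)$ satisfies $\mathbb P\{\langle\hat u,u_J\rangle\ge\lambda\}\le\gamma/2$.*

*Proof.* Let $A_3$ consist of the last $n_2$ columns of $A$, and let $\Sigma=A_3A_3^{\mathsf T}/n_2$. Given $A$, the vector $A_3\zeta$ has the law of $\Sigma^{1/2}\sqrt{n_2}(\zeta_1,\dots,\zeta_m)$.

The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,I_m)$ is at most $2\|\Sigma-I_m\|_F$. This is trivial if the norm exceeds $1/2$, and follows from Pinsker's inequality otherwise. Also $\mathbb E\|\Sigma-I_m\|_F^2=m(m+1)/n_2$. By Lemma 2, replacing $A_3\zeta$ with an independent standard Gaussian vector therefore changes the law of $(J,A,y)$ by at most $C'm/\sqrt n\le\gamma/4$ in total variation. We work in this modified model.

Put $x_0=(\sqrt{1-D^2},0,0)$ and $x_J=(\sqrt{1-D^2},bu_J,0)$, and abbreviate $p_0=p_{F_{x_0}}$ and $p_J=p_{F_{x_J}}$. Given $(A,J)$, the bits are independent with laws $p_J(\cdot|a_i)$. Given only the first coordinate of $a_i$, the bit $y_i$ has law $p_0(\cdot|a_i)$. Hence the variables
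$$X_i=\log\frac{p_J(y_i|a_i)}{p_0(y_i|a_i)}$$
are independent given $J$ and have mean $I$. We show that $\mathbb EX_i^2\le C'I$ in three cases.

- *Case $\alpha<1$.* The Lipschitz bound in Lemma 5 and Pinsker's inequality give $\mathbb EX_i^2\le C'\|F_{x_J}-F_{x_0}\|_2^2\le C'I$.

- *Case $\alpha=1$, $\sigma\le D/2$.* We have $X_i^2\le\log^2p_J+\log^2p_0$. Any law $p$ on $\{\pm1\}$ satisfies $\sum_yp(y)\log^2p(y)\le C'\sqrt{p(1)p(-1)}$. By (7) and (8), $\mathbb EX_i^2\le C'(\sigma+D)\le C'I$.

- *Case $\alpha=1$, $\sigma>D/2$.* Put $v=1-\sigma^2/D^2<3/4$ and $T=a_i^{\mathsf T}x_0/D$, which has the law of $T_D$. Then $p_J(1|a_i)=\Phi((T+\sqrt v\,g)/\sqrt{1-v})$, whose mean given $T$ is $\Phi(T)$. Its second moment given $T$ is the bivariate normal distribution function at $(T,T)$ with correlation $v$. The derivative of that function in the correlation is the bivariate density, so
$$\mathrm{Var}\big(p_J(1|a_i)\,\big|\,T\big)=\int_0^v\frac{e^{-T^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\le v\,e^{-4T^2/7}.$$
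Using $\log^2u\le(u-1)^2/u$, then (8) and (7), we obtain
$$\mathbb EX_i^2\le\mathbb E\frac{\mathrm{Var}(p_J(1|a_i)\,|\,T)}{\Phi(T)\Phi(-T)}\le C'v\,\mathbb Ee^{-T^2/15}\le C'vD\le C'I.$$

Chebyshev's inequality now gives
$$\mathbb P\Big\{\sum_iX_i>(1-\gamma/2)K\Big\}\le\frac{C'}{\gamma^2K}.$$
On the complementary event, change measure to the model in which each $y_i$ has law $p_0(\cdot|a_i)$. The likelihood ratio is $\exp(\sum_iX_i)$, and in that model $J$ is independent of $(A,y)$. By (15) and (16),
$$\mathbb P\Big\{\langle\hat u,u_J\rangle\ge\lambda,\ \sum_iX_i\le(1-\gamma/2)K\Big\}\le\frac{2e^{(1-\gamma/2)K}}{\lambda^2M}\le\frac{2e^{-\gamma K/4}}{\lambda^2}.$$
Since $K\ge d\ge C$, these two bounds sum to at most $\gamma/4$. ∎

### C. The Error Bound

Take $\sigma=\Delta$, and define $D\le1$ by $h(D)=h(\Delta)+\epsilon$. Let $G(z)=(\sqrt{1-D^2},\,b\,u(z),\,0)$. Every signal (17) then has representation error exactly $\Delta$. The hypotheses of Theorem 2 imply $n\ge C\max\{K,m^2\}$, so Lemma 8 applies with $I=\epsilon$.

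Let $\hat u$ and $\hat\zeta$ be the directions of the second and third blocks of $\hat x$, chosen arbitrarily if a block vanishes. Condition on $A$, $J$, the signs $\eta_i$, the vector $A_3\zeta$ and the randomness of the decoder. Then $\hat\zeta$ is fixed, and the component of $\zeta$ orthogonal to the rows of $A_3$ is spherically symmetric. Projecting $\zeta$ onto the span of those rows and $\hat\zeta$ therefore gives
$$\mathbb E\langle\hat\zeta,\zeta\rangle^2\le\frac m{n_2}+\frac{1-m/n_2}{n_2-m}=\frac{m+1}{n_2}.$$
Recall that $m\le K/\epsilon$, $D-\Delta\ge c'\epsilon$ and $n\ge CK^2/\epsilon^2$. By Markov's inequality, $\langle\hat\zeta,\zeta\rangle^2\le\lambda^2(D-\Delta)$ except with probability $\gamma/2$.

Together with Lemma 8, this shows that with probability at least $1-\gamma$,
$$\|\hat x-x^*\|^2\ge b^2(1-\lambda^2)+\Delta^2\big(1-\lambda^2(D-\Delta)\big)\ge D^2-3\lambda^2D(D-\Delta).$$
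Hence $\|\hat x-x^*\|\ge D-3\lambda^2(D-\Delta)$, and Lemma 3 gives $h(\|\hat x-x^*\|)\ge h(D)-C'\lambda^2\epsilon$. Choose $\lambda$ with $C'\lambda^2\le\gamma$. The required probability bound holds on average over $(J,\zeta)$, and therefore for some fixed signal. ∎

## Appendix D: Proof of Proposition 1

*(i)* We follow the projection argument of [21] and track its constant. Put $v=\sqrt{\pi/2}\,A^{\mathsf T}y/(\beta m)$. The cost equals $\|x-v\|^2-\|v\|^2$. If $\bar x\in\mathcal S$ is nearest to $x^*$, then
$$\|\tilde x-x^*\|^2\le\Delta^2+\delta+2\langle v-x^*,\tilde x-\bar x\rangle.$$
The components of the $a_i$ orthogonal to $x^*$ are independent of $y$. After adding and subtracting an independent Gaussian multiple of $x^*$, we can write
$$v-x^*=\sqrt{\frac{\pi}{2\beta^2m}}\;\mathbf g+\chi x^*,$$
where $\mathbf g\sim\mathcal N(0,I_n)$ and $\chi$ is centered and sub-Gaussian with variance proxy $C(\alpha)/m$.

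Fix $\lambda\in(0,1)$ and put $K'=K+s\log(2/\lambda)$. For each $j\ge0$, the set $\mathcal S$ has a $\lambda2^{-j}$-net of log-cardinality at most $(1+j)K'$. Apply the Gaussian maximal inequality to the coarsest net and to the increments between successive nets. This gives
$$\mathbb E\sup_{x\in\mathcal S}\langle\mathbf g,x-\bar x\rangle\le\sqrt{2K'}+\sum_{j\ge1}3\lambda2^{-j}\sqrt{4(1+j)K'}\le(1+C\lambda)\sqrt{2K'}.$$
The supremum is a 2-Lipschitz function of $\mathbf g$. By Gaussian concentration and the tail bound for $\chi$, with probability at least $1-3e^{-c\lambda^2\epsilon^2m}$,
$$2\langle v-x^*,\tilde x-\bar x\rangle\le(1+C\lambda)\sqrt{\frac{4\pi K'}{\beta^2m}}+\lambda\epsilon.$$
Choose $\lambda$ so that $(1+C\lambda)/\sqrt{1+\gamma}+\lambda\le1$. If the constant in the hypothesis is at least $2\log(2/\lambda)$, the right side is at most $\epsilon$.

*(ii)* Use the construction of Appendix C with $\gamma/2$ in place of $\gamma$, and let $G(z)=(0,u(z),0)$. Take the signal (17) with $D=1$, $b=\epsilon/(2(1-\lambda))$ and $\sigma=\sqrt{1-b^2}$.

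Since $h'$ is continuous and $h'(1)=2\beta^2/\pi$, we have $I\le(1+\lambda)\beta^2b^2/\pi$ once $\epsilon$ is small. For small $\lambda$, therefore,
$$mI\le\frac{(1-\gamma)(1+\lambda)}{(1-\lambda)^2}K\le(1-\gamma/2)K.$$
The condition $n\ge CK^2/\epsilon^4$ supplies the remaining hypotheses of Lemma 8.

Every $x=(0,u,0)\in\mathcal S$ has $\|x-x^*\|^2=2-2b\langle u,u_J\rangle$, so $\Delta^2=2-2b$. By Lemma 8, with probability at least $1-\gamma$, an $\mathcal S$-valued decoder satisfies
$$\|\hat x-x^*\|^2-\Delta^2>2b(1-\lambda)=\epsilon.$$
Averaging over $(J,\zeta)$ yields a fixed signal with this property. ∎
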